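# How Fine Can the Grid Be? A Sharp Threshold for Type I Errors in Distributed Inference with Uncertain Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social learning with multinomial uncertain models, each agent bins its data into $K$ cells, learns each hypothesis from $n$ training samples, and rejects a hypothesis when its belief is small. Existing theory describes the limit of the beliefs. We ask how low the belief in the *true* hypothesis falls before it converges. As $n,K\to\infty$, we show that the time-uniform error guarantee of agents with exact models survives if and only if $n/K^{3/2}\to\infty$. Below this threshold we determine the worst-case minimum of the log-beliefs, with its exact leading constant, and show that equiprobable cells attain it. For $K\ll n\ll K^{3/2}$ the minimum is asymptotic to $-K^3/(8(1-\log 2)n^2)$. The whole network can therefore reject the truth with probability tending to one, although its limiting beliefs are correct. We also give two modifications that restore the guarantee against unanimous rejection for all $n$ and $K$.

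## I. Introduction

In non-Bayesian social learning [1], networked agents test hypotheses by pooling their neighbors' beliefs and weighting the result by the likelihood of a private observation. With known likelihoods, geometric pooling identifies the truth exponentially fast [2], [3].

Hare, Uribe, Kaplan, and Jadbabaie [4], [5] introduced *uncertain models* for agents that learn their likelihoods from finite training data, called prior evidence. Each hypothesis is judged separately and is rejected when its belief is below a threshold. The choice of this threshold is left open in [4]. In [5], continuous data are binned on a grid. That paper leaves open how the grid size affects the error probabilities, and whether the grid should depend on the prior evidence.

These works compute limiting beliefs, but agents act at finite times. We therefore study the smallest belief that the true hypothesis ever receives. It is natural to expect no difficulty, because the type I error is controlled for every grid when either the prior evidence or the observation stream is infinite. This expectation fails when both are finite.

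For one agent, the belief is the Bayes factor of Gunel and Dickey [6] for equality of two multinomials. Bayes factors control errors under optional stopping for simple nulls and in group-invariant problems [7], [8]. For $2\times2$ tables, de Heide and Grünwald [9] observed a failure of calibration, and Turner, Ly, and Grünwald [10] showed that this Bayes factor is not an e-variable. Consistency of Bayes factors in growing dimension has been studied for linear models [11]. To our knowledge, neither the size of the multinomial failure on large alphabets nor the amount of data that removes it was known.

In this work, we determine both, on every fixed network and uniformly over the observation distributions. This gives the first-order value of the rejection threshold sought in [4]. It also shows that, with the rule of [5], a fixed grid must have $K=o(n^{2/3})$ cells to retain the usual guarantee.

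Section II formulates the problem, and Section III studies a single agent. Section IV states the main results, and Section V gives two remedies. Section VI concludes. The main theorems are proved in the appendices.

**Notation:** Agents are indexed by $i,j$ and cells by $k$. Logarithms are natural, $\kappa=1-\log2$, and $x^{(n)}=x(x+1)\cdots(x+n-1)$. The uniform law on the cells is $u$. The variables $Z_x,Z'_y$ are independent Poisson variables with means $x,y$. The symbols $o_P,O_P$ refer to convergence and boundedness in probability. Positive constants $c,C$ may change from line to line.

## II. Problem Formulation

### A. Social Learning with Multinomial Uncertain Models

Each of $m$ agents observes i.i.d. cell labels $\omega^i_1,\omega^i_2,\dots$ with law $\pi^i$ on $\{1,\dots,K\}$. Let $N^i(t)$ be the count vector of the first $t$ labels. Beliefs in different hypotheses evolve separately, so we follow only the true one. Its prior evidence is the count vector $r^i$ of $n$ further samples from $\pi^i$. All samples are independent. Throughout, $a=n/K$.

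Under the uniform Dirichlet prior of [4], [5], the trained model and the model of complete ignorance predict
$$p^i_t(k)=\frac{r^i_k+N^i_k(t)+1}{n+t+K},\qquad q^i_t(k)=\frac{N^i_k(t)+1}{t+K}.\tag{1}$$
The beliefs start at $\mu^i_0=1$ and follow
$$\mu^i_{t+1}=\ell^i_{t+1}\prod_j(\mu^j_t)^{[\mathbf A]_{ij}},\qquad \ell^i_{t+1}=\frac{p^i_t(\omega^i_{t+1})}{q^i_t(\omega^i_{t+1})}.\tag{2}$$
The uncertain likelihood ratio of agent $i$ is $\Lambda^i(t)=\ell^i_1\cdots\ell^i_t$. The following assumptions hold throughout.

**Assumption 1.** The matrix $\mathbf A$ is doubly stochastic and irreducible, with positive diagonal.

**Assumption 2.** In asymptotic statements, $m$ and $\mathbf A$ are fixed and $n,K\to\infty$. Unless specified, the laws $\pi^i$ vary arbitrarily along the sequence.

Assumption 2 makes our bounds uniform over the observation distributions. Unrolling (2) gives
$$\log\mu^i_t=\sum_{s<t}\sum_j[\mathbf A^{t-1-s}]_{ij}\log\ell^j_{s+1}.\tag{3}$$
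By (1), $(1+a)^{-1}\le\ell^i_t\le n+1$. Since $\mathbf A^s\to\mathbf{11}'/m$ geometrically, we have for all $i,t$
$$\prod_i\mu^i_t=\prod_j\Lambda^j(t),\qquad\Big|\log\mu^i_t-\frac1m\sum_j\log\Lambda^j(t)\Big|\le C\log(n+1).\tag{4}$$

### B. Type I Errors

For $\alpha\in(0,1)$, define the worst-case probabilities of unanimous and individual rejection by
$$\varepsilon_{\rm all}(\alpha)=\sup_{\pi^1,\dots,\pi^m}\mathbb P(\exists t\ \forall i:\mu^i_t\le\alpha),\qquad \varepsilon_{\rm any}(\alpha)=\sup_{\pi^1,\dots,\pi^m}\mathbb P(\exists t\ \exists i:\mu^i_t\le\alpha).$$
We will use Ville's inequality: a nonnegative supermartingale with initial mean at most one ever reaches $y$ with probability at most $1/y$.

**Lemma II.1.** *Suppose that, given the past, the updates $\ell^i_{t+1}$ are independent across agents and each $1/\ell^i_{t+1}$ has mean at most one. Then unanimous rejection has probability at most $\alpha^m$, and individual rejection has probability at most $m\alpha$.*

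*Proof.* By (4), $\prod_i1/\mu^i_t$ is a supermartingale. So is $\frac1m\sum_i1/\mu^i_t$, by the arithmetic–geometric mean inequality and double stochasticity. Apply Ville's inequality to both. ∎

The lemma applies to certain agents, for which $p^i_t=\pi^i$. It is our benchmark.

## III. The Uncertain Likelihood Ratio on a Fine Grid

This section concerns one agent, whose index we omit. Let $\mathrm{Mult}_n$ be the multinomial mass function with parameters $n,\pi$. By (1) and the law of large numbers, as in [4],
$$\Lambda(t)=\frac{K^{(n)}}{(K+t)^{(n)}}\prod_k\binom{r_k+N_k(t)}{r_k}\ \xrightarrow[t\to\infty]{}\ \widetilde\Lambda=\binom{n+K-1}{n}\mathrm{Mult}_n(r)\quad\text{a.s.}\tag{5}$$
There are $\binom{n+K-1}{n}$ count vectors, so $\mathbb E[1/\widetilde\Lambda]\le1$. Hence the limiting network belief $(\prod_j\widetilde\Lambda^j)^{1/m}$ of [4], [5] is at most $\alpha$ with probability at most $\alpha^m$. Any failure of the benchmark is transient.

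### A. The Depth Function

Let $h(x)=(1+x)\log(1+x)-x-\mathbb E\log Z_x!$. This is the KL divergence between the Poisson and geometric laws of mean $x$. Define
$$\Phi(a,b)=h(a+b)-h(a)-h(b),\qquad\Psi(a)=\sup_{b\ge0}\Phi(a,b).\tag{6}$$
Then $\Phi=J-G$, where
$$J(a,b)=\int_0^a\log\Big(1+\frac b{1+x}\Big)dx,\qquad G(a,b)=\mathbb E\log\binom{Z_a+Z'_b}{Z_a}.$$
We have $\partial_aG=\mathbb E\log(1+Z'_b/(Z_a+1))\in[0,b\log2]$, and symmetrically for $\partial_bG$. Thus, for $\rho\ge0$,
$$0\le G(a,b)\le ab\log2,\qquad|G(\rho a,\rho b)-G(a,b)|\le|\rho^2-1|\,ab.\tag{7}$$

**Lemma III.1.** *The supremum in (6) is positive and is attained at some $b^*(a)>0$. Moreover:*

*(a) On each interval $(0,a_0]$, both $\Psi(a)/a$ and $b^*(a)$ are bounded away from $0$ and $\infty$.*

*(b) As $a\to\infty$, $b^*(a)\sim1/(2\kappa a)$ and $\Psi(a)\sim1/(8\kappa a^2)$.*

*Proof.* The derivative $h'(x)=\log(1+x)-\mathbb E\log(1+Z_x)$ is positive for $x>0$ by Jensen's inequality, and $h'(x)\sim\kappa x$ at zero.

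With $Y=(1+Z_x)/(1+x)$, we have $h'(x)=\mathbb E[Y-1-\log Y]$. As $x\to\infty$, the variable $x(Y-1-\log Y)$ converges in law to half a squared standard normal. It is dominated by $(Z_x-x)^2/(1+Z_x)$, which is bounded in $L^2$. Therefore $h'(x)\sim1/(2x)$, and $h$ increases to infinity.

Now $\Phi(a,b)=\int_b^{b+a}h'-h(a)$ vanishes at $b=0$, has positive derivative there, and tends to $-h(a)$ as $b\to\infty$. This proves the first claim.

The same formula shows that $\Psi(a)/a\le\max h'$, with convergence to this value as $a\to0$. Since $\Psi$ is positive and lower semicontinuous, $\Psi(a)\ge ca$ on $(0,a_0]$. The bounds $\Phi(a,b)\le a\sup_{x\ge b}h'(x)$ and $\Phi\le J\le ab$ then give (a).

For large $a$, the bound $h'(x)\le1/x$ on $[a,\infty)$ gives
$$\Phi(a,b)\le\frac{\min(a,b)}{\max(a,b)}-h(\min(a,b)).$$
For each $\delta>0$, this is negative on $b\ge\delta$ once $a$ is large. So $b^*\to0$. The equation $h'(b^*)=h'(a+b^*)$ gives $\kappa b^*\sim1/(2a)$. Substituting into $\Psi(a)=\int_0^{b^*}[h'(a+x)-h'(x)]\,dx$ gives (b). ∎

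### B. A Reverse Supermartingale

To control all late times at once, define
$$c_t=\frac{(t+K)^{(n)}}{(t+1)^{(n)}}=\prod_{l=1}^{K-1}\frac{t+n+l}{t+l}.$$
The two expressions give, for $t\ge1$,
$$0\le\log c_t\le\min\{n\log(1+K/t),\ K\log(1+n/t)\}.\tag{8}$$

**Lemma III.2.** *Let $U_t=1/(c_t\Lambda(t))$ and $\mathcal G_t=\sigma(r,N(t),\omega_{t+1},\omega_{t+2},\dots)$. Then*
$$\mathbb E[U_{t-1}\mid\mathcal G_t]\le U_t,\qquad\mathbb E[U_t\mid r]\le1/\widetilde\Lambda.$$
*Consequently, each of the processes $U_t$ and $\widetilde\Lambda U_t$ ever reaches $y$ with probability at most $1/y$.*

*Proof.* Given $\mathcal G_t$, we have $\omega_t=k$ with probability $N_k(t)/t$. In that case,
$$\frac{U_{t-1}}{U_t}=\frac{r_k+N_k(t)}{N_k(t)}\cdot\frac t{n+t}.$$
The conditional mean of this ratio is $\sum_{k:N_k(t)>0}(r_k+N_k(t))/(n+t)\le1$.

Next, (5) gives $U_t\,\mathrm{Mult}_t(N(t))=\mathrm{Mult}_{n+t}(r+N(t))/\widetilde\Lambda$. Summing over the values of $N(t)$ proves the second inequality. Finally, apply Ville's inequality along $t=T,T-1,\dots,0$ and let $T\to\infty$. ∎

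At a fixed time, $U_t$ is a conditional likelihood ratio related to the microcanonical e-variables of [12]. Reverse-time maximal inequalities were used for sequential inference in [13].

### C. The Least Favorable Distribution

**Proposition III.3.** *Let $n=O(K)$, and let $b=t/K$ be bounded away from $0$ and $\infty$.*

*(a) If $\max_k\pi_k=O(1/K)$, then*
$$\log\Lambda(t)=\sum_kG(n\pi_k,t\pi_k)-KJ(a,b)+o_P(n).$$
*For $\pi=u$, this equals $-K\Phi(a,b)+o_P(n)$.*

*(b) For arbitrary $\pi$, $\log\Lambda(t)\ge-K\Phi(a,b)-o_P(n)$.*

*Proof.* Comparing a monotone sum with its integral in (5) gives
$$\log\Lambda(t)=W-KJ(a,b)+O(1),\qquad W=\sum_k\log\binom{r_k+N_k(t)}{r_k}.$$

(a) The statistic $W$ increases with both sample sizes. Let $W_\rho$ be its value when these sizes are independent Poisson variables with means $\rho n$ and $\rho t$. For fixed $\epsilon\in(0,1)$, we have $W_{1-\epsilon}\le W\le W_{1+\epsilon}$ with probability tending to one. By (7), the means of $W_{1\pm\epsilon}$ differ from $\sum_kG(n\pi_k,t\pi_k)$ by at most $3\epsilon nt\sum_k\pi_k^2=O(\epsilon n)$.

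The summands of $W_\rho$ are independent. The Poisson Poincaré inequality states that
$$\operatorname{Var}g(Z_x,Z'_y)\le x\,\mathbb E(\nabla_1g)^2+y\,\mathbb E(\nabla_2g)^2,$$
where $\nabla_1,\nabla_2$ are forward differences. Since $\log^2(1+z)\le z$, it gives $\operatorname{Var}W_\rho\le2\rho^2nt\sum_k\pi_k^2=O(n)$. Apply Chebyshev's inequality and let $\epsilon\to0$. This estimate of $W$ does not use the number of cells.

(b) We first show that $\rho\mapsto G(\rho a,\rho b)$ is convex, by an entropy argument from [14]. Let $S_s=\zeta_1+\dots+\zeta_s$ be a sum of i.i.d. Bernoulli variables of mean $a/(a+b)$. With $H$ denoting entropy, put
$$\varphi(s)=\mathbb E\log\binom s{S_s}=H(\zeta_1,\dots,\zeta_s\mid S_s).$$
The increment $\varphi(s+1)-\varphi(s)=H(\zeta_1\mid S_{s+1})$ is nondecreasing by data processing. Since $\frac{d^2}{dx^2}\mathbb E\varphi(Z_x)=\mathbb E\nabla^2\varphi(Z_x)\ge0$, the function $G(\rho a,\rho b)=\mathbb E\varphi(Z_{\rho(a+b)})$ is convex.

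Fix $L\ge1$. Using independent randomization, split cell $k$ into $\lceil K\pi_k/L\rceil$ equally likely parts. By Vandermonde's identity, this can only decrease $W$. Add empty cells to obtain $K'=\lfloor K+K/L\rfloor$ cells, each of mass at most $L/K$. The estimate in (a), Jensen's inequality, and (7) give
$$W\ge K'G(n/K',t/K')-o_P(n)\ge KG(a,b)-2bn/L-o_P(n).$$
Let $L\to\infty$. ∎

## IV. Type I Errors of Non-Bayesian Social Learning

We now return to the network. The first result gives the worst-case depth of the beliefs.

**Theorem IV.1.** *Let $n=o(K^{3/2})$, and put $\Delta=K\Psi(n/K)$ and $t^*=\lfloor Kb^*(n/K)\rfloor$.*

*(a) For arbitrary observation distributions,*
$$\inf_{t\ge0}\min_i\log\mu^i_t\ge-(1+o_P(1))\Delta.$$

*(b) If every $\pi^j=u$, then $\log\mu^i_{t^*}/\Delta\to-1$ in probability for every agent $i$.*

By Lemma III.1, $\Delta$ is of order $\min\{n,K^3/n^2\}$ and tends to infinity. If also $n/K\to\infty$, then
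$$\Delta\sim\frac{K^3}{8(1-\log2)\,n^2},\qquad t^*\sim\frac{K^2}{2(1-\log2)\,n}.$$
Theorem IV.1 thus locates the rejection threshold. For every $\epsilon\in(0,1)$,
$$\varepsilon_{\rm any}(e^{-(1+\epsilon)\Delta})\to0,\qquad\varepsilon_{\rm all}(e^{-(1-\epsilon)\Delta})\to1.$$
Since $\Delta$ depends on neither $m$ nor $\mathbf A$, communication does not reduce the depth.

Informally, the mean log-update is the KL risk of $q_t$ minus that of $p_t$. For equiprobable cells, the ignorant model starts out exactly right. It then overfits its first observations, and its risk grows like $\kappa t/K$. The trained model has risk about $K/(2n)$. The belief falls until the two risks cross.

The limiting beliefs do not reveal this. If $K=o(n)$, the limiting belief in the truth tends to infinity in probability, by Lemma A.4. For a false hypothesis with $n$ training samples $r_\theta$, (5) gives $\log\widetilde\Lambda_\theta\le o(n)-nD_{KL}(r_\theta/n\,\|\,\pi)$. Its limiting belief therefore tends to zero if, at some agent, its law stays a fixed $\ell_1$ distance from the truth.

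On very fine grids, the failure extends well beyond equiprobable cells.

**Corollary IV.1.1.** *Let $n/K\to a_0\in[0,\infty)$ and $\max_{i,k}\pi^i_k=O(1/K)$. Suppose that $K\sum_k(\pi^i_k)^2\le\beta$ for all $i$, where $\beta(1+a_0)\log2<1$. Then there are $b,c>0$ such that*
$$\mathbb P\big(\mu^i_{\lfloor bK\rfloor}\le e^{-cn}\text{ for all }i\big)\to1.$$

*Proof.* Proposition III.3(a) and (7) give
$$\tfrac1n\log\Lambda^i(\lfloor bK\rfloor)\le b\beta\log2-\log\big(1+b/(1+a_0)\big)+o_P(1).$$
The deterministic part is negative for small $b$. Apply (4). ∎

For example, the corollary covers the density $2x$ on $[0,1]$ with cells of equal length and $a_0\le1/13$, since we may take $\beta=4/3$.

The second result shows that $K^{3/2}$ is the exact threshold, with no logarithmic factor.

**Theorem IV.2.** *(a) If $n/K^{3/2}\to\infty$, then for every $\alpha\in(0,1)$,*
$$\limsup\varepsilon_{\rm all}(\alpha)\le\alpha^m,\qquad\limsup\varepsilon_{\rm any}(\alpha)\le m\alpha.$$

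*(b) Let $n/K^{3/2}\to\lambda\in(0,\infty)$, let every $\pi^j=u$, and let $t/\sqrt K\to s\in(0,\infty)$. Then the log-beliefs at time $t$ differ by $o_P(1)$, and $m\log\mu^i_t$ converges in law to*
$$Y=\sigma\xi-\sigma^2/2+v-Z_v\log2,\qquad\sigma^2=ms/\lambda,\quad v=ms^2/2,\tag{9}$$
*where $\xi$ is standard normal and independent of $Z_v$.*

*(c) The bound $\limsup\varepsilon_{\rm all}(\alpha)\le\alpha^m$ holds for all $\alpha\in(0,1)$ if and only if $n/K^{3/2}\to\infty$.*

## V. Implementation with Finite-Sample Guarantees

### A. A Corrected Likelihood Update

The first remedy moves $K$ from the update to the initial belief. Run (2) with
$$\bar\mu^i_0=\binom{n+K-1}{n},\qquad\bar\ell^i_{t+1}=\frac{(r^i_k+N^i_k(t)+1)(t+1)}{(N^i_k(t)+1)(n+t+1)},\quad k=\omega^i_{t+1}.\tag{10}$$

**Proposition V.1.** *For all $n$, $K$, and observation distributions, the beliefs generated by (10) have the same limit as those of (2), and*
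$$\mathbb P(\exists t\ \forall i:\bar\mu^i_t\le\alpha)\le\alpha^m.$$

*Proof.* We have $\bar\mu^i_0=c_0$ and $\bar\ell^i_{t+1}=\ell^i_{t+1}c_{t+1}/c_t$. Hence $\bar\mu^i_t=c_t\mu^i_t$, and $c_t\to1$. By (4), $\prod_i1/\bar\mu^i_t=\prod_jU^j_t$. By independence and Lemma III.2, this is a reverse supermartingale with mean at most one. Apply Ville's inequality in reverse time. ∎

The identity $\bar\mu^i_t=c_t\mu^i_t$ also holds for false hypotheses. By (8), the correction raises their log-beliefs by at most $K\log(1+n/t)$.

### B. Grids Built from the Prior Evidence

The second remedy keeps (2) and builds a separate grid for each hypothesis. Start with $\mathbb R^d$ and $n+K-1$ training points. Choose a cell, a coordinate, and a rank. Cut the cell at the training point with that rank, and discard that point. Make $K-1$ such cuts, following a schedule fixed in advance, and let $r$ count the remaining points.

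**Proposition V.2.** *If the observation laws have continuous marginals, then (2) on these grids satisfies both bounds of Lemma II.1 for all $n$ and $K$.*

*Proof.* Cutting a cell with $\nu$ points at rank $j$ divides its probability in a $\mathrm{Beta}(j,\nu-j+1)$ proportion. Given the cut, the $j-1$ and $\nu-j$ remaining points are i.i.d. from the two restricted laws. Successive proportions are therefore independent, and the final cell probabilities are $\mathrm{Dirichlet}(r+\mathbf 1)$, with $r$ deterministic. After averaging over the training points, the next label has law $p_t$ given the past labels. Thus $1/\ell_{t+1}$ has conditional mean one, and Lemma II.1 applies. ∎

This proposition is an application of known ideas. The cells are Tukey's statistically equivalent blocks [15], and the one-dimensional single-agent case is a predictive rank martingale [16]. Together with Theorem IV.1, it shows that when $n=o(K^{3/2})$, cutting at the true quantiles causes unanimous rejection, while cutting at the training quantiles is valid.

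## VI. Conclusion and Future Work

We determined how far the belief in the true hypothesis can fall under multinomial uncertain models. The guarantee of certain agents is retained asymptotically exactly when $K=o(n^{2/3})$. On finer grids, with $n=o(K^{3/2})$, the worst-case log-belief is $-(1+o_P(1))K\Psi(n/K)$.

Our analysis uses the uniform Dirichlet prior, a fixed network, and common values of $n$ and $K$. Other priors and growing networks remain open, as does the least favorable distribution when $n$ is of exact order $K^{3/2}$.

## Appendix A: Auxiliary Lemmas

Throughout this appendix, $a=n/K\to\infty$. For $-1\le\gamma\le1/2$, we use the power divergences
$$D_\gamma(\pi\|q)=\sum_k\pi_kf_\gamma(q_k/\pi_k),\qquad f_\gamma(x)=x-1-\frac{x^\gamma-1}\gamma.$$
Here $f_0(x)=x-1-\log x$, and a term with $\pi_k=0$ is read as $q_k$. Each term is nonnegative and nonincreasing in $\gamma$. We have $f_\gamma''(1)=1-\gamma$, $f_0(2)=\kappa$, and $D_0=D_{KL}$. Also,
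$$\sum_k\pi_k^{1-\gamma}q_k^\gamma=1-\gamma D_\gamma,\qquad D_{-1}=\sum_k\frac{(q_k-\pi_k)^2}{q_k},$$
$$D_{1/2}=\sum_k(\sqrt{\pi_k}-\sqrt{q_k})^2\ge\tfrac14\|\pi-q\|_1^2.$$

The first lemma reduces the network to estimates for single agents.

**Lemma A.1.** *Fix $\gamma\in(0,1/2]$ and put $d^j_s=D_\gamma(\pi^j\|q^j_s)-D_{-\gamma}(\pi^j\|p^j_s)$. With probability at least $1-1/y$,*
$$\log\mu^i_t\ge\sum_{s<t}\min_jd^j_s-\frac2\gamma\log(my)\quad\text{for all }i,t.$$

*Proof.* Let $\mathcal F_s$ be generated by all prior evidence and the observations up to time $s$. By Cauchy–Schwarz,
$$\mathbb E[(\ell^j_{s+1})^{-\gamma/2}\mid\mathcal F_s]\le\big(1-\gamma D_\gamma(\pi^j\|q^j_s)\big)^{1/2}\big(1+\gamma D_{-\gamma}(\pi^j\|p^j_s)\big)^{1/2}\le e^{-\gamma d^j_s/2}.$$
As in Lemma II.1, it follows that
$$\exp\Big(\frac\gamma2\sum_{s<t}\min_jd^j_s\Big)\cdot\frac1m\sum_i(\mu^i_t)^{-\gamma/2}$$
is a supermartingale starting at one. Apply Ville's inequality. ∎

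Next, we estimate the two predictors.

**Lemma A.2.** *For all $s$ and $\pi$, $\|D_{-1}(\pi\|p_s)\|_{L^3}\le C/a$. If $s=o(n)$ and $\|\pi-u\|_1\to0$, then for fixed $\gamma\in[0,1/2]$,*
$$aD_{-\gamma}(\pi\|p_s)\to(1+\gamma)/2\quad\text{in }L^1.$$

*Proof.* Put $M=n+s$ and $\nu=M\pi_k$. The count $B=r_k+N_k(s)$ is binomial with mean $\nu$, and
$$\|B-\nu\|_{L^{12}}\le C\sqrt{1+\nu},\qquad\|(B+1)^{-1}\|_{L^6}\le C/(1+\nu).$$
The first is a standard moment bound. The second follows from $\mathbb E\prod_{l=1}^6(B+l)^{-1}\le\nu^{-6}$. By Hölder's inequality,
$$\Big\|\frac{(p_s(k)-\pi_k)^2}{p_s(k)}\Big\|_{L^3}=\Big\|\frac{(B-\nu+1-K\pi_k)^2}{(M+K)(B+1)}\Big\|_{L^3}\le C\Big(\frac1n+\frac{\pi_k}{a^2}\Big).$$
Summing over $k$ proves the first claim.

Write $aD_{-\gamma}=\frac1K\sum_kY_k$ with $Y_k=n\pi_kf_{-\gamma}(p_s(k)/\pi_k)$. The last display gives $\|Y_k\|_{L^3}\le C(1+K\pi_k/a)$. Only $o(K)$ cells have $K\pi_k\notin[1/2,2]$, and they contribute $o(1)$ in $L^1$.

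Take any sequence of pairs of distinct remaining cells. For these, $n\pi_k\to\infty$ and $\pi_k\to0$. By the multinomial central limit theorem, the two variables $\sqrt{n\pi_k}\,(p_s(k)/\pi_k-1)$ converge to independent standard normals. Taylor's formula and the $L^3$ bound give $\mathbb EY_k\to(1+\gamma)/2$ and $\operatorname{Cov}(Y_k,Y_l)\to0$. The pairs were arbitrary, so both limits are uniform. The remaining average therefore converges in $L^2$. ∎

**Lemma A.3.** *Let $1\le s\le K/10$.*

*(a) For every $\pi$, $\mathbb P\big(D_{1/2}(\pi\|q_s)<s/(600K)\big)\le e^{-s/18}$.*

*(b) If $s=o(K)$ and $\|\pi-u\|_1\to0$, then for fixed $\gamma\in(0,1/2]$,*
$$\mathbb E\big(f_\gamma(2)s/K-D_\gamma(\pi\|q_s)\big)^+=o(s/K).$$

*(c) If $\pi=u$, then, also for $s=0$,*
$$\mathbb E|D_0(u\|q_s)-\kappa s/K|\le Cs^2/K^2,\qquad\mathbb E\log^2\ell_{s+1}\le C/a+2s/K.$$

*Proof.* (a) Call a cell light if $\pi_k\le3/(2K)$. Suppose the light cells have total mass at least $1/2$. Each of the first $s$ observations then visits a new light cell with conditional probability at least $1/2-3/20>1/3$. By Hoeffding's inequality, at least $s/6$ light cells are visited, except with probability $e^{-s/18}$. Each has $q_s(k)\ge1.8/K$ and contributes at least $1/(100K)$ to $D_{1/2}$.

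Otherwise, the set $\mathcal H$ of remaining cells has $\pi(\mathcal H)>1/2$, while $q_s(\mathcal H)\le\frac23\pi(\mathcal H)+\frac1{10}$. Thus $\|\pi-q_s\|_1\ge2/15$ and $D_{1/2}\ge1/225$.

(b) Choose $\delta\to0$ so slowly that the cells with $|K\pi_k-1|\le\delta$ have mass tending to one. Let $S\le s$ count those visited exactly once. Summing over these cells,
$$\mathbb ES=s\sum\pi_k(1-\pi_k)^{s-1}=(1-o(1))s.$$
Each cell counted by $S$ contributes $(f_\gamma(2)+o(1))/K$, uniformly, and all other terms are nonnegative.

(c) We have $D_0(u\|q_s)=\log(1+s/K)-\frac1K\sum_k\log(1+N_k(s))$. The sum lies between $S\log2$ and $s\log2$, and $\mathbb E(s-S)\le s^2/K$. This proves the first bound. Since $\log^2x\le f_{-1}(x)$,
$$\mathbb E\log^2\ell_{s+1}\le2\mathbb ED_{-1}(u\|p_s)+2\mathbb ED_{-1}(u\|q_s).$$
Use Lemma A.2 and $D_{-1}(u\|q_s)\le s/K$. ∎

Finally, we show that the beliefs recover and stay large.

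**Lemma A.4.** *Let integers $T\le K/10$ satisfy $T/\sqrt K\to\infty$ and $Ta/K\to\infty$. Then $\inf_{t\ge T}\min_i\mu^i_t\to\infty$ in probability.*

*Proof.* Put $T'=na^{-1/3}$ and $g(t)=\min\{t^2/K,K\}$.

*Times $T\le t\le T'$.* Apply Lemma A.3(a) and a union bound over agents and over $T/2\le s\le K/10$. With probability tending to one,
$$\sum_{s<t}\min_jD_{1/2}(\pi^j\|q^j_s)\ge c\,g(t)\quad\text{for all }t\ge T.$$
Let $B_t=\sum_{s<t}\sum_jD_{-1}(\pi^j\|p^j_s)$. By Lemma A.2 and Markov's inequality,
$$\mathbb P\big(B_{2t}>c\,g(t)/2\big)\le\frac{Ct}{a\,g(t)}\le C\Big(\frac K{at}+\frac tn\Big).$$
The sum of these bounds over $t=2^lT\le T'$ is $O(K/(aT)+T'/n)=o(1)$. Since $B_t$ and $g$ are nondecreasing, $B_t\le c\,g(t)/2$ throughout $[T,T']$ with probability tending to one. On these events, Lemma A.1 with $\gamma=1/2$ bounds all log-beliefs in this interval below by $c\,g(T)/2-O_P(1)$, which tends to infinity.

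*Times $t\ge T'$.* Fix an agent and put $L=\log a$. Since $\mathbb E\|r-n\pi\|_1\le K\sqrt a$, we have $\|r-n\pi\|_1\le LK\sqrt a$ with probability at least $1-1/L$. Comparing unit cubes with the $\ell_1$ ball of twice this radius shows that the number of such lattice points is at most
$$V=(4LK\sqrt a)^K/K!\le(4eL\sqrt a)^K.$$
Hence $\mathrm{Mult}_n(r)\ge1/(LV)$ with probability at least $1-2/L$. Since $\binom{n+K-1}{n}\ge a^{K-1}$, this gives $\log\widetilde\Lambda\ge(\frac12-o(1))K\log a$.

By Lemma III.2, $\Lambda(t)\ge\widetilde\Lambda/(Lc_t)$ for all $t$ with probability at least $1-1/L$. By (8), $\log c_t\le(\frac13+o(1))K\log a$ for $t\ge T'$. Therefore, with probability tending to one,
$$\inf_{t\ge T'}\log\Lambda(t)\ge(\tfrac16-o(1))K\log a.$$
Since $\log n=o(K\log a)$, (4) completes the proof. ∎

## Appendix B: Proof of Theorem IV.1

By passing to subsequences, it suffices to treat two cases.

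**Case 1: $a$ is bounded.** By Lemma III.1(a), $\Delta$ is of order $n$ and $b^*$ is bounded away from $0$ and $\infty$. By (4), it suffices to treat a single $\Lambda(t)$. Since $h'$ is bounded, $K\Phi(a,t^*/K)=\Delta+O(1)$. Part (b) follows from Proposition III.3(a).

For (a), fix $\epsilon\in(0,1)$. There are boundedly many multiples of $\lfloor\epsilon K\rfloor$ in $[0,K/\epsilon]$. At all of them, Proposition III.3(b) and $\Lambda(0)=1$ give $\log\Lambda\ge-\Delta-o_P(n)$. Between consecutive multiples, $\log\Lambda$ can drop by at most $\epsilon n$, because $\log\ell_t\ge-a$. For all $t\ge K/\epsilon$, Lemma III.2 and (8) give $\log\Lambda(t)\ge-\epsilon n-O_P(1)$, uniformly. Let $\epsilon\to0$.

**Case 2: $a\to\infty$.** Put $\Delta_0=K/a^2$. Then $\Delta_0\to\infty$ and $\Delta\sim\Delta_0/(8\kappa)$.

For (a), fix $\gamma\in(0,1/2]$ and define
$$\bar d_s=f_\gamma(2)\frac sK-\frac{1+\gamma}{2a}.$$
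We claim that, for each fixed $L$,
$$\sup_\pi\ \max_{s\le LK/a}\ a\,\mathbb E(\bar d_s-d_s)^+\to0.\tag{11}$$
Take arbitrary sequences $\pi$ and $s\le LK/a$. Along a subsequence, either $\|\pi-u\|_1\to0$ or $\|\pi-u\|_1\ge\delta>0$.

In the first case, Lemmas A.2 and A.3(b) give the claim. In the second, $\|q_s-u\|_1\le2s/K\to0$, so eventually $D_\gamma(\pi\|q_s)\ge\delta^2/16$ and $\bar d_s\le\delta^2/32$. Then
$$(\bar d_s-d_s)^+\le\big(D_{-1}(\pi\|p_s)-\delta^2/32\big)^+\le32\,\delta^{-2}D_{-1}(\pi\|p_s)^2.$$
The right side has mean $O(a^{-2})$ by Lemma A.2. This proves (11).

By (11), we can let $L\to\infty$ so slowly that $T=\lfloor LK/a\rfloor\le K/10$ and
$$\sum_{s<T}\sum_j\mathbb E(\bar d_s-d^j_s)^+=o(\Delta_0).$$
Lemma A.1 now gives, uniformly in $i$ and $t\le T$,
$$\log\mu^i_t\ge f_\gamma(2)\frac{t(t-1)}{2K}-\frac{(1+\gamma)t}{2a}-o_P(\Delta_0)\ge-\frac{(1+\gamma)^2}{8f_\gamma(2)}\Delta_0-o_P(\Delta_0).$$
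The last step minimizes the quadratic and uses $a=o(K)$. Lemma A.4 covers $t\ge T$. Letting $\gamma\to0$ proves (a).

For (b), note that $t^*\sim K/(2\kappa a)$. By Lemmas A.2 and A.3(c),
$$\mathbb E[\log\ell^j_{s+1}\mid\mathcal F_s]=D_0(u\|q^j_s)-D_0(u\|p^j_s)=\frac{\kappa s}K-\frac1{2a}+e^j_s,$$
where $\max_{s<t^*}\mathbb E|e^j_s|=o(1/a)$. For each $s$, the weights in (3) are nonnegative and sum to one. The conditional means thus contribute
$$\frac{\kappa(t^*)^2}{2K}-\frac{t^*}{2a}+o_P(\Delta_0)=-\frac{\Delta_0}{8\kappa}+o_P(\Delta_0)$$
to $\log\mu^i_{t^*}$. The remainder is a sum of martingale differences. By Lemma A.3(c), its variance is $O(t^*/a)=O(\Delta_0)$, so it is $o_P(\Delta_0)$. ∎

## Appendix C: Proof of Theorem IV.2

(a) Since $a/\sqrt K\to\infty$, choose integers $T\le K/10$ with $T/\sqrt K\to\infty$ and $T/a\to0$. By Lemma A.4, rejection after time $T$ has probability $o(1)$.

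Let $\widehat{\mathbb P}$ keep the law of the prior evidence but draw each $\omega^j_{s+1}$ from $p^j_s$, independently across agents. Lemma II.1 applies under $\widehat{\mathbb P}$. On $\mathcal F_T$, the chain rule and Lemma A.2 give
$$D_{KL}(\mathbb P\|\widehat{\mathbb P})=\sum_{s<T}\sum_j\mathbb ED_0(\pi^j\|p^j_s)\le CmT/a\to0.$$
Pinsker's inequality transfers both bounds to $\mathbb P$ up to time $T$, with error $o(1)$.

(b) By (3), Lemma A.3(c), and geometric mixing,
$$m\log\mu^i_t-\sum_j\log\Lambda^j(t)\to0\quad\text{in }L^2.$$
By independence, it suffices to prove (9) for one agent. By (1),
$$\log\Lambda(t)=\sum_{\tau=1}^t\log\frac{r_{\omega_\tau}+N_{\omega_\tau}(\tau-1)+1}{a+1}-\sum_k\log N_k(t)!+\sum_{\tau<t}\log\frac{1+\tau/K}{1+\tau/(n+K)}.$$
The third sum tends to $s^2/2$. By the Poisson limit in the birthday problem [17], the number of cells visited twice converges in law to $Z_{s^2/2}$. With probability tending to one, no cell is visited three times. The second sum therefore converges in law to $Z_{s^2/2}\log2$.

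Now condition on the observations, which visit $t-O_P(1)$ cells. The total variation distance between $\mathrm{Bin}(n,x)$ and $\mathrm{Poisson}(nx)$ is at most $x$ [17]. Apply this to the total prior evidence in the visited cells. Up to an error $t/K\to0$, their counts $r_k$ may be taken to be i.i.d. Poisson with mean $a$.

Put $x_k=(r_k-a)/(a+1)$ for these cells. Since $a\to\infty$ and $t/a\to s/\lambda$, the sum $\sum x_k$ converges in law to $\mathcal N(0,s/\lambda)$. Moreover, $\sum x_k^2\to s/\lambda$ and $\sum|x_k|^3\to0$ in probability. The first sum equals $\sum\log(1+x_k)+o_P(1)$. It thus converges to $\mathcal N(-s/(2\lambda),s/\lambda)$, asymptotically independently of the observations. This proves (9).

(c) Sufficiency is (a). For necessity, pass to a subsequence on which $n/K^{3/2}\to\lambda<\infty$. If $\lambda=0$, Theorem IV.1(b) gives $\varepsilon_{\rm all}(\alpha)\to1$ for every $\alpha$.

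If $\lambda>0$, take $s$ such that $2v$ in (9) is an integer. Put $x=(2\log2-1)v$ and define $\alpha$ by $\alpha^m=e^{-x-\sigma^2/2}$. The law of $Y$ is continuous, so (b) and Stirling's formula give
$$\liminf\varepsilon_{\rm all}(\alpha)\ge\mathbb P(Y\le-x-\sigma^2/2)\ge\tfrac12\mathbb P(Z_v=2v)\ge\frac{c\,e^{-x}}{\sqrt v}=\frac{c\,e^{ms/(2\lambda)}}{s\sqrt{m/2}}\,\alpha^m.$$
For large $s$, this exceeds $\alpha^m$. ∎
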